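\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\Z}{\mathbb{Z}}

\title{Secure Decentralized Pliable Index Coding with Multiple Requests and Circular Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper considers secure decentralized Pliable Index CODing (PICOD) with $t$ requests: the users broadcast to one another, and each must decode exactly $t$ new messages while learning nothing about any other individual message.
There are $m$ messages and $m$ users, whose side information sets are the circular shifts of $s$ consecutive messages.
Let $n=m/s$.
For $t=1$, Liu and Tuninetti showed that linear codes need about $3n/2$ transmissions.
We prove a converse for every $t$, valid for $s\geq2$, $n\geq 4$ and all codes, including nonlinear and interactive ones.
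We also give scalar linear codes showing that, for $s\geq 7$ and $n\geq 66$, the optimal code-length is
$3n/2+O(1)$ for $t<n/2+3$,
exactly $3(t-1)$ for $n/2+3\leq t<2n/3$,
exactly $2t$ for $2n/3+1/2\leq t\leq\min\{m/(s+1),n-3/2\}$,
and exactly $n$ for $t=n-1$.
The code-length is thus a sawtooth in $t$: near $t=2n/3$, asking for more messages saves about a third of the transmissions.
For fixed $t$ and $s\geq6$, the multiplicative gap to the centralized secure setting tends to $3(t+1)/(2t)$ as $m$ grows through multiples of $s(t+1)$.
\end{abstract}

\section{Introduction}

In Index Coding (IC)~\cite{ic}, a server broadcasts over a noiseless link to users who already store some of its messages.
Each user demands a fixed message, and the server exploits the stored messages to shorten the broadcast.
This paper deals with the variant of IC that is at once {\it pliable, decentralized and secure}, and asks how its code-length depends on the number of messages delivered to each user.

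\paragraph{Pliability}
In Pliable Index CODing (PICOD), due to Brahma and Fragouli~\cite{picod}, the demands are chosen by the code designer.
In the version with $t$ requests, PICOD$(t)$, any $t$ new messages satisfy a user~\cite{picod,song}.
A code for $t+1$ requests is then also a code for $t$ requests, so the optimal code-length is nondecreasing in $t$.

\paragraph{Decentralized Communication}
When there is no server, every transmission has to be computed by some user.
Porter and Wootters~\cite{embedded} showed that this at most doubles the linear code-length of IC.
Liu and Tuninetti~\cite{dec} solved several classes of decentralized PICOD$(t)$, in most of which removing the server costs nothing.

\paragraph{Secure Communication}
Security against the other users was studied for IC by Narayanan et al.~\cite{privateic}.
For PICOD it was studied by Sasi and Rajan~\cite{sasi} and by Liu and Tuninetti~\cite{private}, for $m$ messages and side information sets made of $s$ circularly consecutive messages.
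The model of~\cite{private} is defined for all $t$ and analyzed for $t=1$, where a server using a linear code needs about $m/(2s)$ transmissions.

Our starting point is the decentralized version of this problem.
For $t=1$, Liu and Tuninetti~\cite{source} obtained the linear converse $3m/(2s)$, and hence a multiplicative gap of about three to the centralized setting.
In~\cite{followup} they attained this bound to within three transmissions for all $s\geq5$ and $m>2s$.
The only work we know on secure decentralized PICOD with several requests is by Padmanabhan et al.~\cite{target}.
It gives a scheme for a different family of side information sets, of increasing sizes, and proves it optimal for three or four users.

{\bf Contribution and Paper Organization:}
We determine how far the bound $3m/(2s)$ and the gap of three extend when each user must decode exactly $t$ messages.
Let $n=m/s$.
Our converse holds for all codes when $s\geq2$ and $n\geq4$.
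For $s\geq7$ and $n\geq66$, together with our schemes, it shows the following.
\begin{enumerate}
\item
Up to about $n/2$ requests cost no more than one request: the code-length stays at $3n/2+O(1)$.
It then grows by exactly three transmissions per request, and approaches $2n$ as $t$ approaches $2n/3$.

\item
The bound $3n/2$ holds for all $t<2n/3$ and fails just beyond.
There the code-length drops to exactly $2t\approx 4n/3$.
If $s$ divides $m$, it equals $n$ at $t=n-1$, although both neighboring values of $t$ need at least $2n-4$ transmissions.

\item
If $s(t+1)$ divides $m$, a central server needs exactly $tn/(t+1)$ transmissions.
Along such $m$, the gap for fixed $t$ tends to $3(t+1)/(2t)$.
\end{enumerate}

Section~\ref{sec:model} defines the problem and Section~\ref{sec:main} states the results, which Table~\ref{tab:summary} collects.
Sections~\ref{sec:converse}, \ref{sec:schemes} and~\ref{sec:central} contain the converse, the schemes and the centralized case, respectively.

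\begin{table*}
\centering
\caption{Optimal secure code-length with $t$ requests and circular shift side information, for $n=m/s\geq4$.}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Setting & Number of requests & Code-length & Conditions\\
\hline
Decentralized & $t<n/2+3$ & $3n/2+O(1)$ & $s\geq6$, $n\geq66$\\
 & $n/2+3\leq t<2n/3$ & $3(t-1)$ & $s\geq7$\\
 & $2n/3+1/2\leq t\leq\min\{m/(s+1),\,n-3/2\}$ & $2t$ & $s\geq4$\\
 & $t=n-1$ & $n$ & $s\geq2$, $s\mid m$\\
\hline
Centralized & $t\geq1$ & $tn/(t+1)$ & $s(t+1)\mid m$\\
\hline
\end{tabular}
\label{tab:summary}
\end{table*}

\section{System Model}
\label{sec:model}

We write $[a:b]=\{a,a+1,\ldots,b\}$.
Indices of users and messages are read modulo $m$.
For $J\subseteq\Z_m$, let $W_J=(w_j:j\in J)$ and $J+a=\{j+a:j\in J\}$.
The problem has integer parameters $m$, $s\geq2$ and $t\in[1:m-s]$.
The ratio $n:=m/s$ need not be an integer.
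\begin{enumerate}
\item
The messages $w_j$, $j\in\Z_m$, are independent uniform strings of $\kappa$ bits.

\item
User $i\in\Z_m$ \emph{holds} the messages in its \emph{window} $A_i:=[i:i+s-1]$.

\item
The users broadcast according to a fixed finite schedule.
A transmission is a possibly random function of the sender's window and of the earlier transmissions.
The whole transcript $X$ has $\ell\kappa$ bits.

\item
The code assigns to user $i$ a fixed set $D_i\subseteq\Z_m\setminus A_i$ of size $t$, which the user must decode:
\begin{align}
H(W_{D_i}\mid X,W_{A_i})=0. \label{eq:decode}
\end{align}
We say that user $i$ \emph{knows} the messages in $K_i:=A_i\cup D_i$.

\item
Individual security requires
\begin{align}
I(w_j;X,W_{A_i})=0,\quad \forall j\notin K_i. \label{eq:secure}
\end{align}

\item
The optimal code-length $\ell^\star_{\rm it}$ is the infimum of $\ell$ over all $\kappa$, all sets $D_i$ and all codes. It is $\infty$ if no code exists.
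We write $\ell^\star_{\rm cen}$ for the same quantity when $X$ is produced by a server that has all messages.
\end{enumerate}
The problem of~\cite{source} is the case $t=1$ with deterministic non-interactive encoders.
All our schemes use such encoders.

\section{Main Results and Discussion}
\label{sec:main}

\begin{thm}[\bf Converse bound for all codes]
\label{thm:converse}
If $n\geq4$, then
\begin{align*}
\ell^\star_{\rm it}\geq
\begin{cases}
\max\{3n/2,\,3(t-1)\}, & t<2n/3,\\
\min\{2t,\,2n-3\}, & t\geq2n/3,\ t\neq n-1,\\
n, & t=n-1.
\end{cases}
\end{align*}
\end{thm}

\begin{thm}[\bf Optimal code-length]
\label{thm:optimal}
Let $n\geq4$.
\begin{enumerate}
\item If $s\geq6$ and $t\leq n/2-6$, then
\[3n/2\leq\ell^\star_{\rm it}\leq3n/2+7.\]
If $s\geq6$ and $n\geq66$, the same holds for all $t<n/2+3$ with $31$ in place of $7$.
\item If $s\geq7$ and $n/2+3\leq t<2n/3$, then $\ell^\star_{\rm it}=3(t-1)$.
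\item If $s\geq4$ and
\[\frac{2n}{3}+\frac12\leq t\leq\min\Big\{\frac{m}{s+1},\,n-\frac32\Big\},\]
then $\ell^\star_{\rm it}=2t$.
For even $t$, the lower limit can be replaced by $2n/3$.
\item If $t=n-1$, then $\ell^\star_{\rm it}=n$.
\end{enumerate}
The upper bounds are achieved by scalar linear codes over $\mathbb{F}_4$.
\end{thm}

\begin{thm}[\bf Centralized setting]
\label{thm:central}
If $s(t+1)$ divides $m$, then $\ell^\star_{\rm cen}=tn/(t+1)$.
Consequently, for fixed $t$ and $s\geq6$, the ratio $\ell^\star_{\rm it}/\ell^\star_{\rm cen}$ tends to $3(t+1)/(2t)$ along such $m$.
\end{thm}

We make four comments.
\begin{itemize}
\item
For example, take $(m,s)=(2400,20)$, so that $n=120$.
The optimum lies in $[180,187]$ for every $t\leq54$.
It is $234$ for $t=79$, $160$ for $t=80$, and $228$ for $t=114$.
It is at least $236$ for $t=118$, exactly $120$ for $t=119$, and at least $237$ for $t=120$.
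Without security, $t+1$ uncoded messages at mutual distance at least $s$ suffice whenever $t\leq n-1$.

\item
The slopes $3$ and $2$ come from the messages that all users end up knowing.
A user who already holds such a message must be compensated with another one.
The proof shows that, in a short code, having $t-1$ such messages costs three transmissions for each of them.
Having $t$ of them costs only two transmissions each, but this is possible only if $t\geq2n/3$.

\item
The converse uses the mimicking argument of~\cite{private,source}, and the set $P$ below plays the role of the desired message pairs of~\cite{source}.
Their analysis of the generator matrix is replaced by an entropy inequality, Lemma~\ref{lem:local}.
It is proved one transmission at a time, as is customary for interactive communication~\cite{cn}.
Counting the pairs that cross a cut is an idea from the theory of tail-biting trellises~\cite{kv}.

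\item
Theorem~\ref{thm:optimal} leaves open the additive constant in its first part, some small values of $s$, and at most one odd $t\in[2n/3,2n/3+1/2)$.
For $t>\min\{m/(s+1),n-3/2\}$ with $t\neq n-1$, we prove only the converse and make no claim of feasibility.
\end{itemize}

\section{Converse Bound}
\label{sec:converse}

This section proves Theorem~\ref{thm:converse}.
We bound the code-length in terms of the number of adjacent users who can mimic each other, and then count these users.

Fix a code of length $\ell$.
For $J,J'\subseteq\Z_m$, define
\begin{align*}
h(J)&:=H(W_J\mid X)/\kappa,\\
h(J\mid J')&:=h(J\cup J')-h(J'),\\
r(J)&:=|J|-h(J)=I(W_J;X)/\kappa.
\end{align*}
The function $r$ is nonnegative and nondecreasing, and $r(\Z_m)\leq\ell$.
By~\eqref{eq:decode} and~\eqref{eq:secure},
\begin{align}
h(j\mid A_i)=\begin{cases}0,& j\in K_i,\\ 1,& j\notin K_i.\end{cases}
\label{eq:01}
\end{align}

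\paragraph{Mimicking Pairs}
Let $P:=\{p\in\Z_m:p+s\in D_p\}$.

\begin{lem}
\label{lem:mimic}
We have $p\in P$ if and only if $p\in D_{p+1}$.
Moreover, $r(A_i)$ has the same value $f$ for all $i$, and $\ell\geq nf$.
These statements also hold for centralized codes.
\end{lem}
\begin{IEEEproof}
If $p+s\in D_p$, then $A_{p+1}\subseteq K_p$, so~\eqref{eq:01} gives $K_{p+1}\subseteq K_p$.
Both sets have size $s+t$.
They are therefore equal, and $p\in D_{p+1}$.
The other direction is symmetric.

It follows that $h(p+s\mid A_p)=h(p\mid A_{p+1})$ for every $p$.
Expanding $h(A_p\cup A_{p+1})$ in two ways gives $h(A_p)=h(A_{p+1})$.
Finally, each index lies in $s$ windows, so Shearer's inequality~\cite{shearer} states that $\sum_i h(A_i)\geq s\,h(\Z_m)$.
This is the same as $r(\Z_m)\geq nf$.
\end{IEEEproof}

Call a message \emph{common} if every user knows it.
Let $G$ be the set of common messages and $g:=|G|$.
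By Lemma~\ref{lem:mimic},
\begin{align}
G\cup(G-s)\subseteq P. \label{eq:GP}
\end{align}
Appending a common message to $X$ tells no user anything new.
It therefore gives a valid code of length $\ell+1$ with the same sets $D_i$.

\emph{Cut} $c$ is the boundary between the indices $c$ and $c+1$.
Define
\[N_c:=|P\cap[c-s+1:c]|,\quad\text{so that}\quad\sum_{c\in\Z_m}N_c=s|P|.\]
A cut is \emph{thin} if $N_c\leq1$.
Opening the circle at cut $c$ and applying the chain rule gives
\begin{align}
r(\Z_m)=f+\sum_{i=c+1}^{c+m-s}\big(1-h(i+s\mid U_i)\big),
\label{eq:chain}
\end{align}
where $U_i:=[c+1:i+s-1]$.
Every summand is nonnegative, and those with $i\in P$ equal $1$.
Thus, for every $c$,
\begin{align}
\ell\geq f+|P|-N_c. \label{eq:basic}
\end{align}

\paragraph{Decentralized Encoding}
Let $B_i:=A_i\cap A_{i+1}=[i+1:i+s-1]$ and
\[e_i:=f-r(B_i)=1-h(i+s\mid B_i).\]
Since $B_i\subseteq A_i$, \eqref{eq:01} shows that $e_i=0$ for $i\notin P$.
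The next lemma is the only place where we use that there is no server.

\begin{lem}
\label{lem:local}
For every $p\in\Z_m$, $\ r(\Z_m)\leq f+\sum_{i\neq p}e_i$.
\end{lem}
\begin{IEEEproof}
Consider a transmission $Y$, sent by user $j\in[p+1:p+m]$ after the transmissions $Z$.
The function $\phi(J):=I(W_J;Y\mid Z)/\kappa$ is nondecreasing, and $\phi(\Z_m)=\phi(A_j)$.
Telescoping and using $\phi(B_i)\leq\phi(A_i)$, we get
\begin{align*}
\phi(\Z_m)&\leq\phi(B_p)+\sum_{i=p}^{j-1}\big(\phi(A_{i+1})-\phi(B_i)\big)\\
&\leq\phi(B_p)+\sum_{i\in\Z_m}\big(\phi(A_{i+1})-\phi(B_i)\big).
\end{align*}
By the chain rule, the functions $\phi$ of all transmissions add up to $r$.
Hence $r(\Z_m)\leq r(B_p)+\sum_i e_i$, and $r(B_p)=f-e_p$.
\end{IEEEproof}

\begin{lem}
\label{lem:thin}
Let $c$ be a thin cut.
\begin{enumerate}
\item[(i)] $e_p=1$ for every $p\in P\setminus[c-s+1:c]$.
\item[(ii)] For every message, the users in $[c+1:c+m-s+1]$ who know it form an interval.
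\item[(iii)] If $c'\in[c+s:c+m]$ is also thin and $i\in[c+1:c'-s+1]$, then every message in $K_i\setminus[c+1:c']$ is common.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
At most one $p\in[c-s+1:c]$ has $e_p\neq0$.
Lemma~\ref{lem:local} therefore gives $r(\Z_m)\leq f+\sum_{i=c+1}^{c+m-s}e_i$.
The $i$-th summand of~\eqref{eq:chain} is at least $e_i$, so it must equal $e_i$.
This proves (i), and it shows that
\begin{align}
I(w_{i+s};W_{U_i}\mid X,W_{B_i})=0
\label{eq:markov}
\end{align}
for all $i\in[c+1:c+m-s]$.

For (ii), let $d\in K_j\cap K_{i+1}$ with $c+1\leq j\leq i\leq c+m-s$.
Given $(X,W_{B_i})$, the message $w_d$ is a function of $W_{U_i}$, and it is also a function of $w_{i+s}$.
By~\eqref{eq:markov}, $h(d\mid B_i)=0$, so $d\in K_i$.
Downward induction on $i$ gives (ii).

For (iii), let $d\in K_i\cap[c'+1:c+m]$.
Users $d-s+1,\ldots,d$ hold $d$.
By (ii) for cut $c$, users $i,\ldots,d-s+1$ know $d$.
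By (ii) for cut $c'$, so do users $d,\ldots,i+m$.
\end{IEEEproof}

\begin{lem}
\label{lem:cuts}
Every cut has $N_c\geq1$.
If user $i$ decodes a non-common message, then $N_{i-1}+N_{i+s-1}\geq3$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:thin}(iii), if cuts $i-1$ and $i+s-1$ are both thin, then $D_i\subseteq G$.
So the second claim follows from the first.
It also follows that $P\neq\emptyset$: otherwise all cuts are thin and $G\neq\emptyset$, contrary to~\eqref{eq:GP}.

Suppose $N_c=0$, and let $p$ be the first element of $P$ after $c$.
Then $P\cap[p-s:p-1]=\emptyset$, so cut $p$ is thin.
User $p+1$ decodes $p$, and user $p+m-s+1$ holds it.
By Lemma~\ref{lem:thin}(ii), all users between them know $p$, and the remaining users hold it.
Thus $p\in G$, and~\eqref{eq:GP} gives $p-s\in P$, a contradiction.
\end{IEEEproof}

\paragraph{Structure of Short Codes}
For $n\geq4$, each bound in Theorem~\ref{thm:converse} is at most $2n-2$.
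We may therefore assume from now on that
\begin{align}
\ell<2n-2. \label{eq:short}
\end{align}

Some cut has $N_c\leq|P|/n$, so~\eqref{eq:basic} gives $\ell\geq|P|(1-1/n)$.
By~\eqref{eq:short}, $|P|<2n$, and hence a thin cut exists.
Lemma~\ref{lem:cuts} gives $|P|\geq n>1$.
By Lemma~\ref{lem:thin}(i), some $e_p$ then equals $1$, so $f\geq1$.
Applying~\eqref{eq:basic} at a thin cut, we obtain
\begin{align}
\ell\geq|P|\geq n. \label{eq:lP}
\end{align}
This settles the case $t=n-1$.
Assume now that $t\neq n-1$.

We claim that
\begin{align}
P\cap[x-s+1:x-1]=\emptyset,\quad\forall x\in G. \label{eq:empty}
\end{align}
Suppose that $p$ lies in this intersection.
Any $s$ consecutive indices that include $p$ also include $x-s$ or $x$, and both are in $P$.
Hence $p\notin[c-s+1:c]$ for a thin cut $c$.
Append $w_x$ to the transcript.
The new code has the same set $P$, so Lemma~\ref{lem:thin}(i) gives $e_p=1$ for it.
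It also has $r(B_p)\geq1$, because $x\in B_p$.
Its value of $f$ is thus at least $2$.
Lemma~\ref{lem:mimic} gives $\ell+1\geq2n$, which contradicts~\eqref{eq:short} and proves~\eqref{eq:empty}.

By~\eqref{eq:empty}, cuts $x-1$ and $x$ are thin for every $x\in G$.
By~\eqref{eq:GP} and~\eqref{eq:empty}, the elements of $G$ are at least $s$ apart, so
\[\gamma_i:=|G\cap A_i|\in\{0,1\}.\]
Suppose that all $\gamma_i$ equal $1$.
Then $G$ consists of every $s$-th index, and $g=n$.
By Lemma~\ref{lem:cuts}, a user $x\in G$ decodes only common messages, so $t=n-1$.
This was excluded.
Hence some user holds no common message, and it decodes all of them.
Therefore
\[k:=t-g\geq0,\]
and user $i$ decodes exactly $k+\gamma_i$ non-common messages.

\paragraph{Case $k=0$}
Let $p\in P\setminus G$.
By~\eqref{eq:empty}, $\gamma_p=0$.
User $p$ then decodes only common messages, so $p+s\in G$.
Thus $P=G\cup(G-s)$.

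This union is disjoint.
Indeed, if $x,x+s\in G$, then cuts $x-1$ and $x+s-1$ are thin although user $x$ decodes a non-common message, contrary to Lemma~\ref{lem:cuts}.
Hence $|P|=2t$.

Lemma~\ref{lem:cuts} also gives $N_{i-1}+N_{i+s-1}\geq2+\gamma_i$.
Summing over $i$ yields $4st\geq2m+st$.
In this case, therefore,
\begin{align}
t\geq2n/3\quad\text{and}\quad\ell\geq2t. \label{eq:case0}
\end{align}

\paragraph{Case $k\geq1$}
Now $N_{i-1}+N_{i+s-1}\geq3$ for all $i$, and summing gives $|P|\geq3n/2$.

For a second bound, take $q\geq2$ thin cuts that divide the circle into arcs of at least $s$ indices each.
Let $[c+1:c']$ be one of these arcs.
By Lemma~\ref{lem:thin}(iii), it contains all $k+\gamma_{c+1}$ non-common messages decoded by user $c+1$.
If $d$ is one of them, then users $c+1$ and $d-s+1$ know $d$.
By Lemma~\ref{lem:thin}(ii), so does user $d-s$, which means that $d\in P+s$.
In addition, $A_{c+1}$ contains an element of $P+s$, since $N_c\geq1$.
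This element is non-common if $\gamma_{c+1}=0$.
Each arc thus contains at least $k+1$ elements of $(P+s)\setminus G$.
As $G\subseteq P+s$,
\begin{align}
|P|\geq(k+1)q+g. \label{eq:arcs}
\end{align}
There are three possibilities.
\begin{itemize}
\item If $g\geq3$, use the cuts $x\in G$ in~\eqref{eq:arcs}. Then
\[|P|\geq(k+2)g=3(t-1)+(k-1)(g-3).\]
\item If $g\leq2$ and there are at least $3s$ thin cuts, use the first, the $(s+1)$-th and the $(2s+1)$-th of them. Then
\[|P|\geq3(k+1)+g=3t+3-2g.\]
\item If there are fewer than $3s$ thin cuts, then
\[s|P|=\textstyle\sum_cN_c>2m-3s.\]
\end{itemize}
The first two bounds are at least $3(t-1)$.
With~\eqref{eq:lP}, we conclude that
\begin{align}
\ell\geq\max\big\{3n/2,\ \min\{3(t-1),\,2n-3\}\big\}. \label{eq:case1}
\end{align}

\paragraph{Final Step}
If $t<2n/3$, then~\eqref{eq:case0} is impossible.
So~\eqref{eq:case1} holds, and $3(t-1)<2n-3$.
If $t\geq2n/3$, then $t\geq3$ and $3(t-1)\geq2t$.
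Each of~\eqref{eq:case0} and~\eqref{eq:case1} then implies $\ell\geq\min\{2t,2n-3\}$.
This proves Theorem~\ref{thm:converse}.

\section{Achievable Schemes}
\label{sec:schemes}

The lower bounds in Theorem~\ref{thm:optimal} follow from Theorem~\ref{thm:converse}.
We prove the upper bounds, starting from the largest $t$.

Each message is one symbol of $\mathbb{F}_4$.
Each transmission below is a linear combination supported within $s$ consecutive indices, so some user can send it.
A user can decode a missing message if and only if some linear combination of the transmissions involves that message and no other missing one.
Otherwise the message is uniform given the user's observations.
It is therefore enough to check that every user can decode exactly $t$ messages.

We write $\Sigma Q:=\sum_{j\in Q}w_j$.
Here $Q$ is a set, so an index listed twice is counted once.
We also use the fact that, for an integer $L\geq3$, every integer $\rho\geq2$ is a sum of $\lceil\rho/L\rceil$ integers from $[2:L]$.
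This holds because $2\lceil\rho/L\rceil\leq\rho\leq L\lceil\rho/L\rceil$.

\paragraph{Case $t=n-1$}
Send every $s$-th message uncoded.
Each user holds one of these $n$ messages and decodes the others.

\paragraph{Segments}
For $t\geq2$, the remaining schemes divide the circle into \emph{segments}.
A segment of size $\Lambda\geq s+1$ has local indices $[0:\Lambda-1]$.
Its message $w_0$ is sent uncoded, and its other transmissions involve only its \emph{interior} $[1:\Lambda-1]$.
Its \emph{inner users} are the users $1,\ldots,\Lambda-s$, whose windows lie in the interior.

A segment has \emph{weight} $k$ and \emph{type} $(a,b)$, with $a,b\in[1:s-1]$, if the following conditions hold for all $j\in[0:s-1]$.
\begin{itemize}
\item Every inner user decodes exactly $k$ interior messages.
\item Holding the first $j$ interior messages lets one decode exactly $k+1$ others if $j\geq a$, and none if $j<a$.
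\item Holding the last $j$ interior messages lets one decode exactly $k+1$ others if $j\geq b$, and none if $j<b$.
\end{itemize}

\begin{lem}
\label{lem:glue}
Suppose that $g\geq2$ segments of weight $k$ fill the circle, and that $b+a'=s$ whenever type $(a,b)$ is followed by type $(a',b')$.
Then every user decodes exactly $g+k$ messages.
\end{lem}
\begin{IEEEproof}
Different segments involve disjoint sets of messages, so their contributions add.
An inner user decodes $g$ uncoded messages and $k$ others.
Any other user holds one uncoded message, the $j$ messages after it and the $s-1-j$ messages before it, for some $j$.
Exactly one of the inequalities $j\geq a'$ and $s-1-j\geq b$ holds.
This user therefore decodes $(g-1)+(k+1)$ messages.
\end{IEEEproof}

\paragraph{Code-Length $2t$}
Let a segment send $w_0$ and one sum $\Sigma Q$, where $\min Q=\Lambda-s<s=\max Q$.
Inner users hold all of $Q$.
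The first $s-1$ interior indices miss $\max Q$, and the last $s-1$ miss $\min Q$.
So the segment has weight $0$.
Its type is $(a,b)$, where $a$ is the second largest element of $Q$ and $\Lambda-b$ is the second smallest.
We use two choices.
\begin{itemize}
\item $Q=\{a,s\}$ gives type $(a,a)$ and size $s+a$.
\item $Q=\{\Lambda-s,\Lambda-b,a,s\}$ gives type $(a,b)$ and any size $\Lambda\in[s+1:a+b]$.
\end{itemize}

For even $t$, use $t$ segments that alternate between type $(1,1)$, of size $s+1$, and type $(s-1,s-1)$, of any size in $[s+1:2s-1]$.
This covers every $m$ with
\[t(s+1)\leq m\leq3st/2.\]
For odd $t\geq3$ and $s\geq4$, start from $t-1$ such segments.
Replace one segment of type $(s-1,s-1)$ by two: one of type $(s-1,2)$ and size $s+1$, followed by one of type $(s-2,s-1)$ and any size in $[s+1:2s-3]$.
This covers every $m$ with
\[t(s+1)\leq m\leq3st/2-s/2-1.\]
The last inequality holds if $t\geq2n/3+1/2$ and $s\geq4$.
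Lemma~\ref{lem:glue} now proves part 3 of Theorem~\ref{thm:optimal}.

\paragraph{Code-Length $3(t-1)$}
We use three kinds of segments of weight $1$.
Each sends $w_0$ and two coded symbols.

\emph{Segment $\mathsf{C}_a$}, for $a\in[1:s-1]$, has size $2s$ and sends
\[w_a+w_s,\qquad w_s+w_{a+s}.\]
Any one of the three messages involved determines the other two.
An inner user holds $w_s$ and exactly one of $w_a,w_{a+s}$.
The type is $(a,s-a)$.

\emph{Segment $\mathsf{M}_a$}, for $a\in[2:s-1]$, has size $s+a$ and sends
\[w_1+w_a+w_s,\qquad w_a+\omega w_s+w_{s+1},\]
where $\omega\in\mathbb{F}_4\setminus\{0,1\}$.
The four columns of coefficients are pairwise linearly independent.
Hence any two of the four messages determine the rest, and a single one determines no other.
An inner user holds $w_a$, $w_s$ and exactly one of $w_1,w_{s+1}$.
The type is $(a,a)$.

\emph{Segment $\mathsf{F}_u$}, for $u\in[2:s-4]$, has size $s+u$ and sends
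\[w_1+T+w_s,\qquad w_u+T+w_{s+1},\]
where $T=\Sigma\{u+2,s-2\}$.
Among the messages involved, an inner user misses only $w_1$ or only $w_{s+1}$, and decodes it.
The first $j\geq s-2$ interior messages yield $w_s$ and $w_{s+1}$.
The last $j\geq s-2$ yield $w_1$ and $w_u$.
For $j<s-2$ nothing is decoded, because every nonzero combination involves at least two of the indices $s-2,s,s+1$ and at least two of $1,u,u+2$.
The type is $(s-2,s-2)$.

Follow $\mathsf{M}_2$ by $\mathsf{M}_{s-2}$ or by some $\mathsf{F}_u$.
The resulting pair can stand wherever $\mathsf{C}_2$ can in Lemma~\ref{lem:glue}.
Its total size is $3s-\varepsilon$, for any chosen $\varepsilon\in\{0\}\cup[2:s-4]$.

Let $s\geq7$ and $n/2+3\leq t<2n/3$.
Set $g=t-1$ and $\Delta=2sg-m$, so that $4s\leq\Delta<sg/2$.
Write $\Delta=zs+\rho$ with $\rho\in[2:s+1]$.
Then $3\leq z<g/2$.
Since $s+1\leq3(s-4)$, the number $\rho$ is a sum of at most three integers from $[2:s-4]$.
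Take $z$ pairs whose values of $\varepsilon$ add up to $\rho$, together with $g-2z$ copies of $\mathsf{C}_2$.
The total size is $2sg-zs-\rho=m$, and the code-length is $3g$.
Lemma~\ref{lem:glue} proves part 2 of Theorem~\ref{thm:optimal}.

\paragraph{A Long Segment}
Let $s\geq6$.
For small $t$ we need a segment of weight $1$ that spends about three transmissions per $2s$ indices.
A \emph{block} at position $p$ of width $v\in[2:\lfloor s/2\rfloor]$ sends
\[w_p+w_{p+1},\quad w_{p+v}+w_{p+s},\quad w_{p+s+1}+w_{p+s+v}.\]
For $v=2$ this is the three-transmission scheme of~\cite{source}, indexed as in the examples of~\cite{followup}.
The use of extra sums to adjust the total size also follows~\cite{followup}.

A sum $w_x+w_y$ with $0<y-x<s$ delivers one message to each user in $[x-s+1:y-s]\cup[x+1:y]$.
A block therefore delivers exactly one message to each user in $[p-s+1:p+s+v]$, except for its \emph{left hole} $[p-s+2:p-s+v]$ and its \emph{right hole} $\{p+s+1\}$.
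It delivers nothing to other users.
The next block can be attached in two ways.
\begin{itemize}
\item Place a block of the same width at $p+2s$.
The two ranges of users overlap in $[p+s+1:p+s+v]$, where each block fills the hole of the other.
\item Place a block of any width $v'$ at $p'=p+2s+v$, and add the \emph{connector}
\[\Sigma\{p'-s+1,\ p'-s+v',\ p+2s,\ p+2s+1\}.\]
Now the two ranges of users are adjacent.
The four indices are in nondecreasing order, since $v+v'\leq s$, and they lie strictly between the supports of the two blocks.
The connector serves exactly user $p+s+1$ and the users in $[p'-s+2:p'-s+v']$, which are the two holes.
\end{itemize}
In a sequence of blocks attached in these ways, all supports are disjoint.
Each user in the overall range gets exactly one message, except in the first left hole and the last right hole.

Take such a sequence of $q\geq2$ blocks.
Let the first be at position $1$ and the last at position $p$, both of width $2$.
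We turn it into a segment of size $\Lambda=p+2s-3$ by sending $w_0$ and changing the two outermost sums.

First, replace $w_1+w_2$ by $\Sigma\{1,2,3,s\}$.
The new sum shares a message only with $w_3+w_{s+1}$.
From these two sums, user $1$ decodes $w_{s+1}$ and user $2$ decodes $w_1$, as before.
Later users miss both $w_1$ and $w_2$, so they are unaffected.
The first $j\leq s-1$ interior messages yield $w_s$ and $w_{s+1}$ if $j\geq3$.
They yield nothing if $j<3$, since every nonzero combination of the two sums involves at least two of the indices $3,s,s+1$.

Second, replace $w_{p+s+1}+w_{p+s+2}$ by
\[\Sigma\{p+s-3,\ p+s,\ p+s+1,\ p+s+2\}.\]
This sum shares a message only with $w_{p+2}+w_{p+s}$, and $p+s-3>p+2$.
Users up to $p+1$ miss its last two messages, so they are unaffected.
Among the messages of these two sums, the users in $[p+2:p+s-3]$ miss exactly one, and decode it as before.
This accounts for all inner users.
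The users in $[p+s-2:p+s]$ decode $w_{p+2}$ and $w_{p+s-3}$.
Later users decode nothing, since every nonzero combination involves at least two of the indices $p+2,\,p+s-3,\,p+s$.

The segment thus has weight $1$ and type $(3,s-3)$.
Its size is $2sq-2+V$, where $V$ is the total width of the blocks that are followed by a connector.

\begin{lem}
\label{lem:long}
Let $s\geq6$, $q\geq7$ and $\rho\in[2:2s+1]$.
There is a segment of weight $1$, type $(3,s-3)$ and size $2sq+\rho$ that uses at most $3q+7$ transmissions.
\end{lem}
\begin{IEEEproof}
Since $2s+1\leq5\lfloor s/2\rfloor$, we can write $\rho=v_1+\cdots+v_j$ with $j\leq5$ admissible widths.
Use blocks of widths $2,v_1,\ldots,v_j$, each followed by a connector, and then $q-j-1\geq1$ blocks of width $2$.
Here $V=2+\rho$, and there are $1+3q+(j+1)$ transmissions.
\end{IEEEproof}

Lemma~\ref{lem:long} covers every size $\Lambda\geq14s+2$.
Lemma~\ref{lem:glue} also holds with $g=1$ for this segment, because its first and last $s-1$ interior indices meet only the first and the last block, respectively, and these blocks have disjoint supports.

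\paragraph{Code-Length $3n/2+O(1)$}
Let $2\leq t\leq n/2-6$.
Use $t-2$ copies of $\mathsf{C}_3$ and one long segment, of size $m-2s(t-2)\geq16s$.
By Lemma~\ref{lem:glue}, each user decodes $t$ messages.
The code-length is at most $3(t-2)+3q+7\leq3n/2+7$.

For $t=1$ a better constant is given in~\cite{followup}, but blocks also suffice.
As $n\geq14$, write $m=2sq+v_1+\cdots+v_j$ with $1\leq j\leq5\leq q$.
Place around the circle blocks of widths $v_1,\ldots,v_j$, each followed by a connector, and then $q-j$ blocks of width $v_1$.
All holes are filled, and the code-length is at most $3n/2+5$.

Finally, let $n\geq66$ and $n/2-6<t<n/2+3$, so that $t\leq2n/3-8$.
Start again from $t-2$ copies of $\mathsf{C}_3$, and replace $z$ pairs of them by $\mathsf{M}_3$ followed by $\mathsf{M}_{s-3}$.
This leaves
\[\Lambda=m-2s(t-2)+zs\]
indices for the long segment.
For $z=0$ we have $\Lambda<16s$.
For $z=\lfloor(t-2)/2\rfloor$ we have
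\[\Lambda\geq m-3st/2+5s/2\geq14s+2.\]
The least $z\geq0$ with $\Lambda\geq14s+2$ therefore has $\Lambda<16s$, and Lemma~\ref{lem:long} applies with $q=7$.
The code-length is at most $3(t-2)+28<3n/2+31$.
This completes the proof of Theorem~\ref{thm:optimal}.

\section{Centralized Setting}
\label{sec:central}

We prove Theorem~\ref{thm:central}.

\paragraph{Achievability}
Split the $n$ multiples of $s$ into groups of $t+1$.
For each group, send the $t$ sums of its first message with each of its other messages.
Every user holds exactly one multiple of $s$.
It decodes the rest of that group and nothing else.
The code-length is $tn/(t+1)$.

\paragraph{Converse}
We use the notation of Section~\ref{sec:converse}.
Since $h(K_i)=h(A_i)\leq s$, we have $r(K_i)\geq t$.
Also, for every $c\geq1$,
\begin{align}
\max\{t,c-1\}\geq\frac{t+t(c-1)}{t+1}=\frac{tc}{t+1}. \label{eq:avg}
\end{align}

If there is a common message, append it to the transcript.
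The new code has $f\geq1$, so $\ell+1\geq n$ by Lemma~\ref{lem:mimic}.
Hence $\ell\geq\max\{t,n-1\}$, and~\eqref{eq:avg} gives the bound.

Otherwise, \eqref{eq:01} gives $h(d)=1$ for every message $d$.
Form a graph on the $n$ disjoint windows $A_0,A_s,A_{2s},\ldots$, joining two of them if the user of one decodes a message of the other.
Consider a component with $c$ windows and union $U$.
It contains some $K_i$, so $r(U)\geq t$.

Order its windows so that each one after the first is joined to an earlier one.
Let $A$ be such a window, and let $J$ be the union of the earlier ones.
Some message $d$ has $h(d\mid A)=h(d\mid J)=0$.
Submodularity then gives $h(A\cup J)\leq h(A)+h(J)-h(d)$, so $r(A\cup J)\geq r(J)+1$.
Thus $r(U)\geq c-1$, and~\eqref{eq:avg} gives $r(U)\geq tc/(t+1)$.

The function $r$ is superadditive on disjoint sets.
Summing over the components yields $\ell\geq tn/(t+1)$.
The limit of the ratio follows from part 1 of Theorem~\ref{thm:optimal}.

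\end{document}
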